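# Lower Bounds for Single-Scale and Nearly Isometric Dimension Reduction in the Hamming Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson-Lindenstrauss lemma has no analogue in $\ell_1$. Ostrovsky and Rabani found a substitute: $n$ points of the Hamming cube can be mapped into $O(R\log n)$ dimensions so that the distances in a prescribed range $[\ell,R\ell]$ are approximately preserved. Their mapping may expand the distances below the range. We show that neither the expansion nor the linear dependence on $R$ can be avoided, even by a nonlinear mapping that depends on the data.

Specifically, we construct $n$ points in $\ell_1$ such that every nonexpansive mapping into $\ell_1^m$ shrinks their *average* distance by a factor of $\Omega(\sqrt{\log n}/\log m)$. Thus keeping even one scale, without expanding the others, requires dimension $\exp(\Omega(\sqrt{\log n}))$. In polylogarithmic dimension the bound is tight up to a factor of $\log\log n$.

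We also show that preserving all distances within a factor of $1+\epsilon$ requires dimension $n^{1-O(\epsilon\log(1/\epsilon))}$. The best previous bound was $n^{1-O(1/\log(1/\epsilon))}$.

## 1 Introduction

Consider a set $X$ of $n$ binary vectors of high dimension, which we would like to replace by short real vectors with similar $\ell_1$ distances. For Euclidean distances, $O(\log n)$ coordinates suffice, by the lemma of Johnson and Lindenstrauss [10]. For $\ell_1$ distances they do not. One may therefore ask for less, and try to preserve only the distances of a given order of magnitude.

This is the route taken by Ostrovsky and Rabani [18], building on Kushilevitz, Ostrovsky, and Rabani [11]. A random linear transformation over $\mathbb{Z}_2$ into $O(R\log n)$ dimensions preserves the distances in a range $[\ell,R\ell]$, and this yields approximation schemes for clustering. The transformation keeps a small distance below roughly $\ell$, but it may multiply that distance by a large factor. Two questions arise. Can the dimension grow more slowly than the range? And can one scale be preserved in low dimension by a mapping that expands no distance at all?

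We answer both questions in the negative. For every distortion $D$, there are sets of $\exp(O(D^2\log^2R))$ points, with all distances in $[1,R]$, that require dimension $\Omega(R/D^2)$ (Corollary 7). Moreover, there are $n$-point sets on which a nonexpansive mapping that retains a $1/D$ fraction of the average distance requires dimension

$$\Omega(1)\cdot\exp\left(\Omega\left(\sqrt{\log n}\,/D\right)\right)$$

(Theorem 8). The same bound holds for mappings that retain a single scale.

Previous lower bounds concern mappings that preserve every distance. Charikar and Sahai [7] ruled out linear mappings. Brinkman and Charikar [5] proved that distortion $D$ requires dimension $n^{\Omega(1/D^2)}$. Lee and Naor [13] and Regev [21] gave other proofs, and Lee, Mendel, and Naor [12] extended the bound to doubling sets. The nonlinear bounds add up contributions from many scales, and their examples are easy at any one scale. For instance, the diamond graphs of [5, 13] are planar, so they map into the line with constant average distortion (see Rabinovich [20]). For average distortion, the only earlier lower bound we know is $\Omega(\sqrt{(\log n)/m})$ in dimension $m$. It comes from the whole cube, and it says nothing once $m\ge\log n$.

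On the positive side, the theorem of Arora, Rao, and Vazirani [2] maps every $n$-point subset of $\ell_1$ into the line with average distortion $O(\sqrt{\log n})$. Our bound says that, in the worst case, $m$ dimensions improve on this guarantee by a factor of at most $O(\log m)$. Bartal and Gottlieb [4] give range embeddings for $\ell_p$, $1\le p\le2$. Gottlieb and Krauthgamer [9] give nonexpansive single-scale embeddings of Euclidean sets, in dimension polynomial in the doubling dimension, and they also treat $\ell_1$. As the doubling dimension is at most $\log_2 n$, Theorem 8 shows that a polynomial bound is impossible in $\ell_1$.

Our second result concerns distortion $1+\epsilon$ on all distances. Newman and Rabinovich [17] showed that $O(n/\epsilon^2)$ dimensions suffice, and Reis and Rothvoss [22] recently proved this for whole $n$-dimensional subspaces. Andoni, Charikar, Neiman, and Nguyen [1] showed that $n^{1-O(1/\log(1/\epsilon))}$ dimensions are needed. We raise this to $n^{1-O(\epsilon\log(1/\epsilon))}$ (Theorem 10). To force dimension $n^{1-\delta}$, the earlier bound needs $\epsilon$ exponentially small in $1/\delta$, whereas ours needs only $\epsilon=\Theta(\delta/\log(1/\delta))$. The cost of a partition of $k+1$ points into $k$ clusters is a single distance. So the same bound, with $k$ in place of $n$, applies to mappings that preserve the cost of every $k$-clustering. In Euclidean space, dimension logarithmic in $k$ suffices for that purpose [15].

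We do not prove matching upper bounds on the dimension as a function of $n$. In particular, we do not know whether $\exp(O(\sqrt{\log n}))$ dimensions suffice for constant average distortion. Nor do we decide whether the exponent $1/D^2$ of [5] is tight.

The hard set for the first result consists of the sign patterns of a random arrangement of hyperplanes, as in the rounding procedure of Goemans and Williamson [8]. A function on this set is a piecewise constant function on Euclidean space, so its gradient is a combination of the normals of the hyperplanes. A combination of random normals is short unless a few coefficients dominate it. With few target coordinates, most hyperplanes cannot dominate any of them. A Gaussian Poincaré inequality turns this into a bound on the average distance. Almost Euclidean subspaces of $\ell_1$ play a related role in lower bounds for Lipschitz extension [10, 14]. The second result uses Regev's entropy argument [21] on a new and much smaller set. Earlier constructions recurse on both sides of a cycle. We recurse on one side, and keep a single point from the other.

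## 2 Low Dimensional Embeddings

**Notation.** We write $Q^d$ for $\{0,1\}^d$ with the Hamming distance $H$, and $\ell_p^m$ for $\mathbb{R}^m$ with the norm $\|\cdot\|_p$. The standard normal density on $\mathbb{R}$ is denoted $\phi$.

**Definition.** Let $X$ be a finite subset of $\ell_1$. A mapping $F$ of $X$ into a normed space is *nonexpansive* iff $\|F(x)-F(y)\|\le\|x-y\|_1$ for all $x,y\in X$. We say that such a mapping has:

1. *distortion* $D$ iff $\|F(x)-F(y)\|\ge\|x-y\|_1/D$ for all $x,y\in X$;
2. *distortion $D$ at scale $\ell$* iff $\|F(x)-F(y)\|\ge\ell/D$ whenever $\|x-y\|_1\ge\ell$;
3. *average distortion* $D$ iff $\sum_{x,y}\|F(x)-F(y)\|\ge\frac1D\sum_{x,y}\|x-y\|_1$.

The two lemmas of this section are the upper bounds against which our results should be read. The first is the range lemma of [18]. We include the calculation in order to display the dependence on $R$.[^1]

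**Lemma 1 (Ostrovsky and Rabani).** Let $0<\delta\le\frac12$ and $\ell,R\ge1$. Let $X\subseteq Q^d$ be a set of $n$ points whose nonzero distances lie in $[\ell,R\ell]$. Then $X$ maps into $\ell_1^m$ with distortion $1+O(\delta)$, where $m=O(R\log n/\delta^3)$.

**Proof.** Multiply by a random $m\times d$ matrix over $\mathbb{Z}_2$, whose entries are independently $1$ with probability $q=\delta/(R\ell)$. A row separates two points at distance $h$ with probability $(1-(1-2q)^h)/2$. For $h\in[\ell,R\ell]$ this lies between $(1-\delta)qh$ and $qh$, so it is at least $\delta/(2R)$. By the Chernoff bound and a union bound, with positive probability every pair is separated by a number of rows within a factor of $1\pm\delta$ of its expectation. Rescaling completes the proof. ■

[^1]: In [18] the range is $R=\epsilon^{-3/2}$ and the accuracy is $\delta=\sqrt\epsilon$. The manuscript of July 2001 gives the dimension as $O(\log n/\epsilon)$, but the Chernoff estimate requires $O(\log n/\epsilon^3)$. This does not matter for constant $\epsilon$.

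**Lemma 2.** Let $d=ms$, and let $\mu$ be a probability distribution on $Q^d$. There is a nonexpansive $F:Q^d\to\ell_1^m$ such that, for $x,y$ drawn independently from $\mu$,

$$\mathrm{E}\|F(x)-F(y)\|_1\ge\frac{\mathrm{E}\,H(x,y)}{\sqrt{2s}}.$$

**Proof.** Split the coordinates into $m$ blocks of size $s$. Let $F_j$ be the sum of the coordinates in block $j$, taken with independent random signs. This mapping is always nonexpansive. If $x,y$ differ in $h_j$ coordinates of block $j$, then by Khintchine's inequality the expectation of $|F_j(x)-F_j(y)|$ is at least $\sqrt{h_j/2}\ge h_j/\sqrt{2s}$. Sum over $j$, average over $x,y$, and fix the best signs. ■

## 3 A Hard Subset of the Hypercube

We show that Lemma 2 is tight for a distribution supported on only $\exp(O(s\log^2m))$ of the $2^{ms}$ points of the cube. Throughout this section $m$ and $s$ are positive integers, and

$$d=ms,\qquad N=\lceil s\ln(em)\rceil.$$

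Since $1\le\ln(em)\le m$, we have $s\le N\le d$.

**The point set.** We need the upper half of the restricted isometry property (see [3]), followed by the block decomposition of Candès, Romberg, and Tao [6].

**Lemma 3.** There are unit vectors $\xi_1,\dots,\xi_d\in\mathbb{R}^N$, no two of them parallel, such that for every $w\in\mathbb{R}^d$,

$$\Big\|\sum_{i=1}^d w_i\xi_i\Big\|_2\le 8\left(\|w\|_2+\frac{\|w\|_1}{\sqrt s}\right).\tag{1}$$

**Proof.** If $N=1$ then $d=1$, and the claim is trivial. Otherwise, draw the vectors independently and uniformly from the unit sphere. With probability one, no two are parallel.

For a unit vector $u$ and real $\lambda$, we have $\mathrm{E}\exp(\lambda\langle\xi_i,u\rangle)\le\exp(\lambda^2/(2N))$. Hence, for fixed unit vectors $w\in\mathbb{R}^d$ and $u\in\mathbb{R}^N$,

$$\Pr\Big[\sum_iw_i\langle\xi_i,u\rangle>4\Big]\le e^{-8N}.$$

There are $\binom ds\le(em)^s\le e^N$ supports of size $s$. For each of them, take a $\frac14$-net of at most $9^s$ unit vectors $w$ with that support. Take also a $\frac14$-net of at most $9^N$ unit vectors $u$. As $e^N9^{s+N}e^{-8N}<1$, there is an outcome in which the sum is at most $4$ for all these pairs. The norm of a bilinear form is at most twice its maximum over two $\frac14$-nets. So $\|\sum_iw_i\xi_i\|_2\le8\|w\|_2$ whenever $w$ has at most $s$ nonzero entries.

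For general $w$, sort the entries by decreasing absolute value, and split them into consecutive blocks $w^{(1)},w^{(2)},\dots$ of size $s$. Then $\|w^{(1)}\|_2\le\|w\|_2$ and $\|w^{(r+1)}\|_2\le\|w^{(r)}\|_1/\sqrt s$. Summing over the blocks gives (1). ■

Fix such vectors. For $v\in\mathbb{R}^N$ outside the hyperplanes $\xi_i^\perp$, define $x(v)\in Q^d$ by

$$x(v)_i=1\iff\langle\xi_i,v\rangle>0.$$

Let $X_{m,s}$ be the set of all the points $x(v)$. They correspond to the cells of an arrangement of $d$ hyperplanes in $\mathbb{R}^N$. Therefore (see [16]),

$$|X_{m,s}|\le\sum_{i=0}^N\binom di\le\left(\frac{ed}{N}\right)^N\le\exp\left(2s\ln^2(em)\right).\tag{2}$$

Let $\mu$ be the distribution of $x(v)$ for a standard Gaussian vector $v$. Each coordinate of $x(v)$ is an unbiased bit. So, for independent $x,y$ drawn from $\mu$,

$$\mathrm{E}\,H(x,y)=d/2.\tag{3}$$

**Smoothing.** The next two lemmas are used again in Section 5, so we allow any target $\ell_p^r$ with $1\le p\le2$. Let $F:X_{m,s}\to\ell_p^r$ be nonexpansive, and put $G(v)=F(x(v))$. For $t>0$, put

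$$G_t(v)=\mathrm{E}_z\,G\left(e^{-t}v+\sqrt{1-e^{-2t}}\,z\right).$$

Here and below, expectations are over independent standard Gaussian vectors $v,z\in\mathbb{R}^N$. The function $G_t$ is smooth, with bounded derivatives. Applying the same averaging to $G_t$ gives $G_{2t}$. We denote the coordinates of $G_t$ by $G_{t,1},\dots,G_{t,r}$.

**Lemma 4.** For every $t>0$ there are functions $w_{ij}$ and $\rho_i$ on $\mathbb{R}^N$, for $1\le i\le d$ and $1\le j\le r$, such that:

1. $\nabla G_{t,j}(v)=\sum_iw_{ij}(v)\,\xi_i$ for all $j$ and $v$.
2. $\big(\sum_j|w_{ij}(v)|^p\big)^{1/p}\le\rho_i(v)$ for all $i$ and $v$.
3. $\mathrm{E}\,\rho_i(v)\le1$ and $\mathrm{E}\,\rho_i(v)^2\le t^{-1/2}$ for all $i$.

**Proof.** The hyperplanes are distinct. So almost every point $y\in\xi_i^\perp$ lies between two cells whose sign patterns differ only in coordinate $i$. Let $J_i(y)\in\mathbb{R}^r$ be the value of $G$ on the positive side minus its value on the negative side. Since $F$ is nonexpansive, $\|J_i(y)\|_p\le1$.

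Let $k_v$ be the density of $e^{-t}v+\sqrt{1-e^{-2t}}\,z$ for fixed $v$, so that $G_t(v)=\int G\,k_v$. For $u\in\mathbb{R}^N$, differentiate under the integral, and apply the divergence theorem to each cell. This gives

$$\partial_uG_t(v)=-e^{-t}\int_{\mathbb{R}^N}G(y)\,\langle u,\nabla k_v(y)\rangle\,dy=e^{-t}\sum_i\langle\xi_i,u\rangle\int_{\xi_i^\perp}J_i\,k_v,$$

where the last integral is with respect to surface area. Define $(w_{ij}(v))_j=e^{-t}\int_{\xi_i^\perp}J_ik_v$ and $\rho_i(v)=e^{-t}\int_{\xi_i^\perp}k_v$. The first two claims follow.

The integral $\int_{\xi_i^\perp}k_v$ is the density at $0$ of a normal variable with mean $e^{-t}\langle\xi_i,v\rangle$ and variance $1-e^{-2t}$. Thus $\rho_i(v)=\lambda\,\phi(\lambda\langle\xi_i,v\rangle)$, where $\lambda=(e^{2t}-1)^{-1/2}\le t^{-1/2}$. Consequently,

$$\mathrm{E}\,\rho_i=\frac{\lambda}{\sqrt{2\pi(1+\lambda^2)}}\le1,\qquad\mathrm{E}\,\rho_i^2=\frac{\lambda^2}{2\pi\sqrt{1+2\lambda^2}}\le\lambda.\qquad\blacksquare$$

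We measure the size of the gradient by

$$\Gamma(t)=\mathrm{E}\Big(\sum_j\|\nabla G_{t,j}(v)\|_2^p\Big)^{1/p}.$$

The following lemma applies the rotation argument of Maurey and Pisier (see [19]) at a geometric sequence of times.

**Lemma 5.** If $\Gamma(t)\le Bt^{-1/4}$ for all $0<t\le1$, then $\mathrm{E}\|G(v)-G(z)\|_p\le17B$.

**Proof.** Let $v_\theta=v\cos\theta+z\sin\theta$. For each $\theta$, the vector $v_\theta$ and its derivative $v'_\theta$ are independent standard Gaussian vectors. Condition on $v_\theta$, and use Jensen's inequality and $p\le2$. We get

$$\mathrm{E}\Big\|\frac{d}{d\theta}G_t(v_\theta)\Big\|_p=\mathrm{E}\Big(\sum_j|\langle\nabla G_{t,j}(v_\theta),v'_\theta\rangle|^p\Big)^{1/p}\le\Gamma(t).$$

Hence, for every $\alpha\ge0$,

$$\mathrm{E}\|G_t(v)-G_t(v_\alpha)\|_p\le\alpha\,\Gamma(t).\tag{4}$$

Take $\alpha=\arccos(e^{-t})$. Then $\mathrm{E}_zG_t(v_\alpha)=G_{2t}(v)$. Also $\alpha\le\sqrt{2t}$, because $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi/2]$. By (4) and convexity,

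$$\mathrm{E}\|G_t(v)-G_{2t}(v)\|_p\le\sqrt2\,Bt^{1/4}.$$

As $t\to0$, the functions $G_t$ converge to $G$ boundedly and almost everywhere. Summing over $t=\frac12,\frac14,\frac18,\dots$ gives

$$\mathrm{E}\|G(v)-G_1(v)\|_p\le\frac{\sqrt2\,B}{2^{1/4}-1}\le7.5B.$$

Finally, (4) with $t=1$ and $\alpha=\pi/2$ gives $\mathrm{E}\|G_1(v)-G_1(z)\|_p\le2B$. The triangle inequality completes the proof. ■

We can now bound the average distance in the image.

**Theorem 6.** Let $F:X_{m,s}\to\ell_1^m$ be nonexpansive. For independent $x,y$ drawn from $\mu$,

$$\mathrm{E}\|F(x)-F(y)\|_1\le\frac{272\,d}{\sqrt s}=\frac{544}{\sqrt s}\,\mathrm{E}\,H(x,y).$$

**Proof.** Apply Lemma 4 with $p=1$, $r=m$, and $0<t\le1$. At every point $v$, inequality (1) gives

$$\sum_j\|\nabla G_{t,j}\|_2\le8\sum_j\Big(\sum_iw_{ij}^2\Big)^{1/2}+\frac8{\sqrt s}\sum_{i,j}|w_{ij}|.$$

We have $\sum_{i,j}|w_{ij}|\le\sum_i\rho_i$. The dimension of the target enters through the Cauchy-Schwarz inequality:

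$$\sum_{j=1}^m\Big(\sum_iw_{ij}^2\Big)^{1/2}\le\Big(m\sum_{i,j}w_{ij}^2\Big)^{1/2}\le\Big(m\sum_i\rho_i^2\Big)^{1/2}.$$

Take expectations, and recall that $\sqrt{md}=d/\sqrt s$. We get

$$\Gamma(t)\le8\sqrt{md}\;t^{-1/4}+\frac{8d}{\sqrt s}\le\frac{16d}{\sqrt s}\,t^{-1/4}.$$

The theorem follows from Lemma 5 and (3). ■

**A range of distances.** The first consequence is that the factor $R$ in Lemma 1 is necessary, however large the constant distortion is.

**Corollary 7.** For all $D\ge1$ and $R\ge2$ there is a subset of a Hamming cube, with $\exp(O(D^2\log^2R))$ points and all nonzero distances in $[1,R]$, such that mapping it into $\ell_1$ with distortion $D$ requires dimension $\Omega(R/D^2)$.

**Proof.** Let $s=\lfloor(544D)^2\rfloor+1$ and $m=\lfloor R/s\rfloor$. If $m=0$, take two adjacent points. Otherwise take $X_{m,s}$, which lies in a cube of dimension at most $R$. By Theorem 6, a mapping into $\ell_1^m$ has distortion at least $\sqrt s/544>D$. So the dimension must be at least $m+1>R/s$. ■

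In particular, no bound of the form $R^{1-\delta}(\log n)^{O(1)}$ holds for constants $\delta>0$ and $D$.

**A single scale.** We now express the bound in terms of the number of points, and replace $\mu$ by a uniform distribution.

**Theorem 8.** There is a constant $c>0$ such that for all integers $n\ge2$ and $m\ge1$ there are an $n$-point set $Y\subseteq\ell_1$ and a scale $\ell$ with the following property. If a nonexpansive mapping $F:Y\to\ell_1^m$ has average distortion $D$, or has distortion $D$ at scale $\ell$, then

$$D\ge c\,\frac{\sqrt{\ln n}}{\ln(em)}.$$

**Proof.** Let $s=\lfloor\ln n/(3\ln^2(em))\rfloor$. If $s\le1$, then for small $c$ we only need $D\ge1$. This holds for $Y=\{1,\dots,n\}\subseteq\mathbb{R}$ and $\ell=1$. So assume that $s\ge2$. It suffices to show that $D=\Omega(\sqrt s)$.

Write $X=X_{m,s}$. From (2) and $\ln d\le s\ln(em)$ we get $d|X|\le n$. Choose positive integers $n_x\ge(n-|X|)\mu(x)$, for $x\in X$, whose sum is $n$. Let $Y\subseteq\ell_1^{d+1}$ contain, for each $x\in X$, exactly $n_x$ points $(x,u)$ with $u\in[0,1]$, one of which is $(x,0)$. Theorem 6 applies to the mapping $x\mapsto F(x,0)$.

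The first component of a uniformly random point of $Y$ has distribution $(1-\eta)\mu+\eta\mu'$, where $\eta=|X|/n\le1/d\le\frac12$ and $\mu'$ is some distribution on $X$. By (3), the average distance in $Y$ is at least $(1-\eta)^2d/2\ge d/8$. The diameter of $X$ is at most $d$, and $\|F(x,u)-F(x,0)\|_1\le1$. So the average distance in the image is at most

$$\frac{272\,d}{\sqrt s}+2\eta d+2\le\frac{276\,d}{\sqrt s}.$$

This proves the claim for average distortion.

For the other claim, let $\ell=d/4$. By (3) and $H\le d$, two independent points drawn from $\mu$ are at distance at least $\ell$ with probability at least $\frac13$. Distortion $D$ at scale $\ell$ therefore implies that $d/(12D)\le272\,d/\sqrt s$. ■

## 4 Nearly Isometric Embeddings

We now turn to mappings that preserve all distances with distortion close to $1$. Let $h(\delta)=-\delta\log_2\delta-(1-\delta)\log_2(1-\delta)$ denote the binary entropy function.

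**The point set.** Let $M\ge1$ and $d=2^M$. We identify the points of $Q^d$ with the subsets of $\{1,\dots,d\}$, and write $(a,b]$ for $\{a+1,\dots,b\}$. For $0\le i\le d$, let $p_i=(0,i]$. These points form a path. For every dyadic interval $I=(a,b]$ of length at least $2$, with midpoint $c=(a+b)/2$, let

$$q_I=(0,a]\cup(c,b].$$

Thus $p_c$ is obtained from $p_a$ by adding the left half of $I$, and $q_I$ by adding the right half. We have

$$H(q_I,p_a)=H(q_I,p_b)=|I|/2,\qquad H(q_I,p_c)=|I|.\tag{5}$$

Let $Z_M$ consist of the $d+1$ points $p_i$ and the $d-1$ points $q_I$. It has $n=2^{M+1}$ points. The diamond graph of the same depth has $\Theta(4^M)$ points.

The single point $q_I$ forces the image of the path to bend at $p_c$.

**Lemma 9.** Let $F:Z_M\to\ell_1^m$ be nonexpansive, with distortion $D$. For every dyadic interval $I=(a,b]$ of length at least $2$, with midpoint $c$,

$$\big\|(F(p_c)-F(p_a))-(F(p_b)-F(p_c))\big\|_1\ge\left(\frac2D-1\right)|I|.$$

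**Proof.** The vector on the left equals

$$2\big(F(p_c)-F(q_I)\big)+\big(F(q_I)-F(p_a)\big)+\big(F(q_I)-F(p_b)\big).$$

By (5), the first term has norm at least $2|I|/D$, and each of the other two has norm at most $|I|/2$. ■

The rest of the proof is the encoding argument of Regev [21], applied to the edges of the path.

**Theorem 10.** Let $1\le D\le2$. If the $n$-point set $Z_M$ maps into $\ell_1^m$ with distortion $D$, then

$$2m+1\ge(n/2)^{1-h(1-1/D)}.$$

In particular, for $0<\epsilon\le\frac12$, distortion $1+\epsilon$ requires dimension $\Omega\big(n^{1-\epsilon\log_2(e/\epsilon)}\big)$.

**Proof.** Let $F$ be the mapping. For $1\le i\le d$ put $\Delta_i=F(p_i)-F(p_{i-1})$, so that $\|\Delta_i\|_1\le1$. Define a probability distribution $P_i$ on $\{-m,\dots,m\}$ by

$$P_i(j)=\max\{\Delta_{ij},0\},\qquad P_i(-j)=\max\{-\Delta_{ij},0\},\qquad P_i(0)=1-\|\Delta_i\|_1,$$

for $1\le j\le m$. The linear operator $P\mapsto(P(j)-P(-j))_{j=1}^m$ sends $P_i$ to $\Delta_i$, and it does not increase the $\ell_1$ norm.

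Pick $i$ uniformly from $\{1,\dots,d\}$, and then draw $W$ from $P_i$. Let $b_1,\dots,b_M$ be the binary digits of $i-1$, most significant first. Fixing $b_1,\dots,b_{r-1}$ confines $i$ to a dyadic interval $I$, and $b_r$ indicates the half of $I$ that contains $i$. Let $P_{\mathrm L}$ and $P_{\mathrm R}$ be the averages of $P_i$ over the two halves. The sum of the $\Delta_i$ over each half telescopes. So, by Lemma 9,

$$\tfrac12\|P_{\mathrm L}-P_{\mathrm R}\|_1\ge\frac2D-1.$$

Given $W$ and $b_1,\dots,b_{r-1}$, the maximum likelihood guess for $b_r$ therefore errs with probability

$$\tfrac12\left(1-\tfrac12\|P_{\mathrm L}-P_{\mathrm R}\|_1\right)\le1-\frac1D\le\frac12.$$

By Fano's inequality, the conditional mutual information $\mathrm{I}(b_r;W\mid b_1,\dots,b_{r-1})$ is at least $1-h(1-1/D)$. The chain rule gives

$$\log_2(2m+1)\ge\mathrm{I}(i;W)\ge M\big(1-h(1-1/D)\big).$$

This is the first claim, since $2^M=n/2$. For $D=1+\epsilon$ we have $h(1-1/D)\le h(\epsilon)\le\epsilon\log_2(e/\epsilon)$, which gives the second. ■

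## 5 Other Metrics

The sets of Section 3 are also hard for $\ell_p$ with $1<p\le2$, with no restriction on the dimension. For ordinary distortion, a lower bound of $\Omega(\sqrt{(p-1)\log n})$ is due to Lee and Naor [13]. For average distortion, the whole cube gives only $\Theta((\log n)^{1-1/p})$. We show that the exponent is $\frac12$ for every fixed $p$ in this interval, as in the upper bound of [2].

**Theorem 11.** There is a constant $c>0$ such that for every $1<p\le2$ and every $n\ge16$ there is an $n$-point subset of $\ell_1$ with the following property. For every $r$, every nonexpansive mapping of it into $\ell_p^r$ has average distortion at least

$$c\,(p-1)\,\frac{\sqrt{\ln n}}{\ln\ln n}.$$

**Proof.** Let $s=\lfloor(p-1)^2\ln n/(27(\ln\ln n)^2)\rfloor$. As before, we may assume that $s\ge2$, and it suffices to prove a bound of $\Omega(\sqrt s)$. Let $m=\lceil s^{1/(p-1)}\rceil$ and $d=ms$. Then $\ln(em)\le3\ln\ln n/(p-1)$, so $3s\ln^2(em)\le\ln n$. Moreover, $d^{1-1/p}\ge s^{1/p}\ge\sqrt s$.

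Let $F:X_{m,s}\to\ell_p^r$ be nonexpansive, and apply Lemma 4 with $0<t\le1$. Since $p\le2$,

$$\Big(\sum_j\Big(\sum_iw_{ij}^2\Big)^{p/2}\Big)^{1/p}\le\Big(\sum_{i,j}|w_{ij}|^p\Big)^{1/p}\le\Big(\sum_i\rho_i^p\Big)^{1/p}.$$

By the triangle inequality in $\ell_p^r$,

$$\Big(\sum_j\Big(\sum_i|w_{ij}|\Big)^p\Big)^{1/p}\le\sum_i\rho_i.$$

Combine these with (1), and use $\mathrm{E}\,\rho_i^p\le(\mathrm{E}\,\rho_i^2)^{p/2}\le t^{-p/4}$. We get

$$\Gamma(t)\le8\,d^{1/p}\,t^{-1/4}+\frac{8d}{\sqrt s}\le\frac{16d}{\sqrt s}\,t^{-1/4}.$$

By Lemma 5, $\mathrm{E}\|F(x)-F(y)\|_p\le272\,d/\sqrt s$ for independent $x,y$ drawn from $\mu$. The passage to the uniform distribution on an $n$-point set is the same as in the proof of Theorem 8. ■
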